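# Training on Half the Data and Testing on All of It: The Exact Price of Inference for the Test Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldberg and Kosorok (2011) proposed modifying a classifier so that the normal approximation for its test error becomes valid. We determine how much this idea can achieve for arbitrary learning algorithms, uniformly over all distributions. Given $n$ observations and any algorithm trained on $\alpha n$ of them, we construct a randomized classifier that is asymptotically as accurate, together with a valid normal confidence interval for its test error. The variance is at most $V(\alpha)=\max_{k\ge1}k\alpha^{k-1}$ times the binomial variance of a fresh test set of size $n$. For every $\alpha$, no procedure can guarantee a smaller constant over all finite label sets. In particular, the usual full-sample interval is available for every algorithm if and only if $\alpha\le1/2$.

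## 1 Introduction

Goldberg and Kosorok (2011) answer a difficulty in inference by changing the classifier. The difficulty, identified by Laber and Murphy (2011), is that standard confidence intervals for the test error fail when the optimal decision boundary carries positive probability. Goldberg and Kosorok add a penalty to the criterion function. Their aim is a classifier that is as good as the original one, and for which the interval

$$\hat\tau\pm z\sqrt{\hat\tau(1-\hat\tau)/n}\tag{1}$$

is valid, where $\hat\tau$ is the estimated error and $z$ is a normal quantile. The same observations then serve for both training and testing. Their analysis concerns linear classifiers, a fixed dimension and a fixed distribution.

The proposal raises a general question. Suppose that we want the accuracy that a given algorithm attains with $\alpha n$ observations, and that we may deliver any classifier. How precisely can we know the test error of the classifier we deliver?

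Sample splitting multiplies the variance in (1) by $1/(1-\alpha)$. So does progressive validation (Blum, Kalai and Langford 1999) when each of its classifiers must be trained on at least $\alpha n$ points. Data carving (Fithian, Sun and Taylor 2014) shortens the split-sample interval, but not in the worst case (Kivaranovic and Leeb 2020).

Cross-validation can recover the full sample size under stability conditions on the algorithm (Austern and Zhou 2020; Bayle et al. 2020). Nachum, Urbanke and Weinberger (2026) study its limitations. Bagging stabilizes every bounded algorithm (Soloff, Barber and Willett 2024) and has been used in non-regular problems (Shi, Lu and Song 2020). However, it only reduces the typical effect of one observation to $O(n^{-1/2})$, whereas the stability conditions require, roughly, $o(n^{-1/2})$.

We show that the exact worst-case variance factor is

$$V(\alpha)=\max_{k\in\{1,2,\dots\}}k\alpha^{k-1}.$$

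| $\alpha$ | $1/2$ | $2/3$ | $0.8$ | $0.9$ | $\alpha\to1$ |
|---|---|---|---|---|---|
| Sample splitting | 2 | 3 | 5 | 10 | $1/(1-\alpha)$ |
| $V(\alpha)$ | 1 | $4/3$ | 2.05 | 3.87 | $\sim1/\{e(1-\alpha)\}$ |

The upper bound makes no assumption on the algorithm, the dimension or the distribution. The lower bound applies to all procedures, including those that never run the given algorithm.

Several ingredients are borrowed. Our estimator is an out-of-bag error (Breiman 1996), and its variance is bounded through the Hoeffding decomposition (Efron and Stein 1981). A count of the same kind appears in recent variance bounds for repeated cross-validation (arXiv:2612.42377), and we claim no novelty for that step.

The two new steps are a modification that makes the normal approximation valid for every algorithm, and the matching lower bound. The first uses an energy-increment argument of the kind used for regularity lemmas (Tao 2006), followed by Stein's method in the spirit of Chatterjee (2008) and Nourdin and Nualart (2010). The second uses the secret sharing scheme of Shamir (1979). Gastpar et al. (2024) also use finite fields to limit the estimation of generalization error.

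Section 2 describes the modification. Section 3 defines the classifier and states the two theorems. Section 4 discusses their limitations, and the Appendix contains their proofs.

## 2 Stabilizing the Learning Algorithm

Let $Z_i=(X_i,Y_i)$, $i\le n$, be i.i.d. from $P$, with $X_i$ in a standard Borel space and $Y_i$ in a finite set. We identify a possibly randomized classifier with its loss function: $c(z)\in[0,1]$ is the probability that it mislabels $z$. Its test error is $\tau(c)=Pc$. A convex combination of classifiers chooses one component at random for each prediction. We write $\|\cdot\|$ for the norm of $L^2(P)$ and $|\cdot|$ for the Euclidean norm.

Fix $\alpha\in(0,1)$ and let $\ell=\lfloor\alpha n\rfloor$. An algorithm $A_n$ is any measurable, possibly randomized, map from $\ell$ observations to a classifier. Its expected test error is

$$r_n(P)=E\,\tau\big(A_n(Z_1,\dots,Z_\ell)\big).$$

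We need some notation for bagging. Let $g=(g_S)$ be a family indexed by the subsets of $[m]=\{1,\dots,m\}$. Let $T$ contain each index independently with probability $p$, and define

$$(\mathcal B_pg)_S=E_T\,g_{S\cap T},\qquad \nabla_ig_S=g_S-g_{S\setminus i},\qquad \nabla_I=\prod_{i\in I}\nabla_i .$$

These operators commute, and $\nabla_i^2=\nabla_i$. Put $\kappa=p/(1-p)$. Since

$$(\nabla_I\mathcal B_pg)_S=E_T\Big[g_{S\cap T}\prod_{i\in I}\frac{1_{i\in T}-p}{1-p}\Big],$$

Parseval's identity gives

$$\sum_{I\subset[m]}\kappa^{-|I|}(\nabla_I\mathcal B_pg)_S^2=E_T\,g_{S\cap T}^2. \tag{2}$$

Identity (2) allows each observation to move a bagged classifier by about $m^{-1/2}$. These moves can be aligned, as they are for a nearly tied majority vote, so that deleting $\sqrt m$ observations changes the classifier substantially. The following construction removes this alignment.

Take an integer $J\ge2$. Set aside $\lfloor n/J\rfloor$ observations as a *pilot sample*, and call the others $Z_1,\dots,Z_m$. Write $e(c)$ for the pilot average of a function $c$. Let $N_1=1$ and

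$$\theta_j=J^{-N_j},\qquad \beta_j=J^{-4}\exp(-2/\theta_j),\qquad N_{j+1}=N_j\big\lceil 2\beta_j^{-1}\log(2J^2)\big\rceil .$$

For $S\subset[m]$, define a classifier $b_S$ in three steps.

1. Draw $c_1,c_2,\dots$ independently, given the data. For each draw, keep every index of $S$ independently with probability $1-1/J$, and run $A_n$ on the first $\ell$ observations kept. Use a fixed classifier if fewer than $\ell$ are kept.
2. For $1\le i\le j\le2J+1$, put
$$e_i=\min_{s\le N_i}e(c_s),\qquad K_{ij}=\operatorname{conv}\{c_s:s\le N_j,\ e(c_s)\le e_i\}.$$
Let $B_{ij}$ minimize $e(c^2)$ over $c\in K_{ij}$, with a fixed measurable rule for ties.
3. Let $b_S=J^{-2}\sum_{i=1}^J\sum_{j=J+1}^{2J}EB_{ij}$, where the expectation is over the draws.

For the analysis, define $B^\circ_{ij}$ and $b^\circ_S$ in the same way, but minimize $\|c\|^2$ over $K_{ij}$.

**Lemma 2.1.** *There is a number $m_0(J)$ such that the following holds for $m\ge m_0(J)$, for every algorithm, distribution, data set and $S\subset[m]$. If $D$ contains each index $k$ independently with probability $\varepsilon_k\le m^{-1/2}$, then*

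$$\|b^\circ_S-E_D\,b^\circ_{S\setminus D}\|\le12/\sqrt J .$$

*Proof of Lemma 2.1.* The data are fixed throughout. Let $Q_0$ be the law of the draws from $S$. Let $Q_1$ be their law when $D$ is chosen first and all draws are then made from $S\setminus D$. Put $Q=(Q_0+Q_1)/2$ and $\delta=J^{-2}$. We first prove a recurrence property for $j\le2J$.

> (R) Suppose that $(c_1,\dots,c_{N_j})$ lies in a set $\mathcal E$ with $Q$-probability at least $\delta$. Divide the first $N_{j+1}$ draws into consecutive blocks of length $N_j$. Then some block lies in $\mathcal E$ with $Q$-probability at least $1-\delta$.

Each index $k\in S$ has an inclusion pattern in $\{0,1\}^{N_j}$, and the patterns are independent. Under $Q_0$ a pattern has a law $\mu$ with $\mu(0)=\theta_j$. Under $Q_1$ it is set to zero with probability $\varepsilon_k$ and otherwise has law $\mu$. For $m\ge4$, the chi-squared divergence between these laws is at most $2/(m\theta_j)$ in either direction. Taking products and applying the Cauchy–Schwarz inequality gives

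$$Q_a(\mathcal E)^2\le \exp(2/\theta_j)\,Q_{1-a}(\mathcal E),\qquad a=0,1.$$

Hence both probabilities are at least $\beta_j$.

Let $g_{S'}$ be the probability of $\mathcal E$ when drawing from $S'$. Conditioning on the union of the $N_j$ subsamples shows that $g$ is $\mathcal B_{1-\theta_j}$ applied to a $[0,1]$-valued family. By the Efron–Stein inequality and (2),

$$\operatorname{Var}_D(g_{S\setminus D})\le\sum_k\varepsilon_kE_D(\nabla_kg_{S\setminus D})^2\le \frac1{\theta_j\sqrt m}.$$

For $m\ge m_0(J)$, it follows that $g_{S\setminus D}\ge\beta_j/2$ with probability at least $1-\delta/2$. The blocks are i.i.d. under $Q_0$, and i.i.d. given $D$ under $Q_1$. Since $(1-\beta_j/2)^{N_{j+1}/N_j}\le\delta/2$, property (R) follows.

Now fix $i\le J<j\le2J$ and a unit vector $u\in L^2(P)$. Let $t$ be the $\delta$-quantile of $e_i$ under $Q$, so that $Q(e_i<t)\le\delta\le Q(e_i\le t)$. By (R),

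$$Q(e_{i+1}\le t\le e_i)\ge1-2\delta. \tag{3}$$

For a block of $N_j$ draws, consider the convex hull of its members with pilot error at most $t$. Call the point of least norm in this hull the *center* of the block. If the hull is empty, assign the center infinite norm. Let $x_0$ be the center of the first block, and let $\nu$ be the $1/J$-quantile of $\|x_0\|^2$. It is finite by (3).

Divide $[-1,1]$ into $J$ equal intervals. One of them, with midpoint $w$, satisfies

$$Q\big(\|x_0\|^2\le\nu,\ |\langle u,x_0\rangle-w|\le1/J\big)\ge\delta .$$

Apply (R) again. Outside an event of probability $3\delta+1/J\le4/J$, the event in (3) holds, $\|x_0\|^2\ge\nu$, and some block has a center $x$ with $\|x\|^2\le\nu$ and $|\langle u,x\rangle-w|\le1/J$.

In that case $x$ and $B^\circ_{ij}$ both belong to $K_{i,j+1}$. Both have norm at most $\|B^\circ_{i+1,j}\|$, because $\|x\|\le\|x_0\|$ and $e_{i+1}\le t\le e_i$. If $y$ is the point of least norm in a convex set containing $x$, then $\|x-y\|^2\le\|x\|^2-\|y\|^2$. Therefore

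$$\|x-B^\circ_{ij}\|\le2\sqrt{G_{ij}},\qquad G_{ij}=\|B^\circ_{i+1,j}\|^2-\|B^\circ_{i,j+1}\|^2 .$$

The quantity $G_{ij}$ is always nonnegative, and so

$$\operatorname{Var}_Q\langle u,B^\circ_{ij}\rangle\le 2/J^2+8E_QG_{ij}+16/J .$$

Choose $u$ parallel to $E_{Q_0}B^\circ_{ij}-E_{Q_1}B^\circ_{ij}$. The left side is then at least a quarter of the squared norm of this difference. Adding and subtracting $\|B^\circ_{ij}\|^2$ splits $G_{ij}$ into a term that telescopes in $i$ and a term that telescopes in $j$. Its average over $(i,j)$ is thus at most $2/J$. Jensen's inequality now gives $\|b^\circ_S-E_Db^\circ_{S\setminus D}\|^2\le136/J$. ∎

## 3 The Stabilized Classifier and its Optimality

Take $J$ large enough that $p=\alpha(1-1/J)^{-3}\le(1+\alpha)/2$, and put $f=\mathcal B_pb$. The subscript $-j$ stands for $[m]\setminus\{j\}$. The classifier and its estimated test error are

$$\hat f=f_{[m]},\qquad \hat\tau=\frac1m\sum_{j=1}^mf_{-j}(Z_j).$$

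With $H_{jk}=\nabla_kf_{-j}(Z_j)$, define

$$s=\frac1m\sum_j\{f_{-j}(Z_j)-\hat\tau\}^2+\frac1m\sum_{j,k}H_{jk}H_{kj},\qquad\hat\sigma^2=\max(s,0). \tag{4}$$

The second sum accounts for pairs of observations that help to predict each other.

In general, a *procedure* is any sequence of possibly randomized maps from $n$ observations to triples $(\hat f,\hat\tau,\hat\sigma)$ with $\hat\sigma\ge0$. We call it *uniformly valid* if, for all $z,\delta>0$,

$$\limsup_{n\to\infty}\ \sup_P\ \Pr\big(\sqrt n\,|\hat\tau-\tau(\hat f)|>z\hat\sigma+\delta\big)\le2\Phi(-z).$$

The term $\delta$ accommodates vanishing variances, and is needed even for a fresh test set. Write $\bar\tau=E\tau(\hat f)$. The procedure has *variance factor* $v$ if

$$\limsup_{n\to\infty}\ \sup_P\ \{E\hat\sigma^2-v\,\bar\tau(1-\bar\tau)\}\le0. \tag{5}$$

**Remark 3.1.** The target $\tau(\hat f)$ is the random test error of the delivered classifier, as in Laber and Murphy (2011). Randomization at prediction time can be avoided when $A_n$ returns deterministic classifiers and the covariates are diffuse. Take a fixed countable partition of the covariate space, and draw one component of $\hat f$ independently for each part. The test error changes by a centered variable whose variance is at most the largest probability of a part. The change is negligible if these probabilities are $o(1/n)$.

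**Theorem 3.2.** *Let $\alpha\in(0,1)$, and let $\omega_n\to\infty$ arbitrarily slowly. There is a sequence $J_n\to\infty$ such that, for every sequence of algorithms $A_n$, the procedure above has the following properties.*

*(a) For all large $n$ and all $P$, $\ E\tau(\hat f)\le r_n(P)+\omega_n/\sqrt n$.*

*(b) It is uniformly valid. More precisely, along any sequence of distributions, the pair $(\sqrt n\{\hat\tau-\tau(\hat f)\},\hat\sigma)$ is tight. Every limit law is that of $(\sigma N,\sigma)$, with $N$ standard normal and independent of $\sigma$.*

*(c) It has variance factor $V(\alpha)$.*

*(d) If $\alpha\le1/2$, it remains uniformly valid when $\hat\sigma^2$ is replaced by $\hat\tau(1-\hat\tau)$, as in (1).*

The next theorem shows that the constant cannot be improved, even if much more slack is allowed in (a). Say that a procedure *matches* an algorithm if

$$\limsup_{n\to\infty}\ \sup_P\ \{E\tau(\hat f)-r_n(P)\}\le0.$$

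**Theorem 3.3.** *Let $\alpha\in(0,1)$.*

*(a) For every $v<V(\alpha)$, there are a countable covariate space, a finite label set and an algorithm that no uniformly valid procedure with variance factor $v$ can match.*

*(b) With two labels, the same conclusion holds for every $v<4\alpha/\pi$. The algorithm can be taken to be the least squares linear classifier on indicator covariates.*

Both theorems are proved in the Appendix. Since $V(\alpha)=1$ exactly when $\alpha\le1/2$, one half is the largest training fraction at which the precision of a full-size test set can always be retained.

## 4 Discussion

Changing the classifier can make normal inference valid for every learning algorithm. Relative to sample splitting at the same accuracy, the best guaranteed gain in test sample size rises from a factor of two at $\alpha=1/2$ to a factor of $e$ as $\alpha\to1$.

Two limitations remain. First, the numbers $N_j$ grow extremely fast. Theorem 3.2 therefore establishes what is statistically possible, and does not provide a practical method. An efficient construction with the property in Lemma 2.1 would be valuable.

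Second, the examples that approach $V(\alpha)$ have many labels and error rates close to one. For two labels, our results place the critical training fraction between $1/2$ and $\pi/4$. We have not determined its value.

## A Proofs

*Proof of Theorem 3.2.* Constants $C$ depend only on $\alpha$, and constants $C_J$ only on $\alpha$ and $J$. We let $J=J_n$ increase so slowly that $m\ge m_0(J)$ and the constants $C_J$ below are at most $\min(\omega_n,n^{1/4})$. Then $m/n\to1$, $p\to\alpha$ and $\eta:=12/\sqrt J\to0$. A missing set subscript stands for $[m]$.

**Step 1: accuracy.** Every member of $K_{ij}$ has pilot error at most $e(c_1)$. Thus

$$PB_{ij}\le e(c_1)+\max_{s\le N_{2J}}\{Pc_s-e(c_s)\}.$$

The draws are independent of the pilot sample, so the maximum has expectation at most $C_J/\sqrt n$. After the outer bagging, the number of observations kept for $c_1$ is binomial with mean at least $\alpha n/(1-1/J)$. It falls below $\ell$ with probability at most $C_J/n$. Hence $Ee(c_1)\le r_n(P)+C_J/n$, which proves (a).

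**Step 2: a variance inequality.** Let $g_S$ be a bounded function determined by the pilot sample and $(Z_i)_{i\in S}$. Put

$$F(g)=m^{-1/2}\sum_j\{g_{-j}(Z_j)-Pg_{-j}\}.$$

We claim that

$$EF(\mathcal B_pg)^2\le V(p)\,\frac1m\sum_jE\operatorname{Var}_P(g_{T\setminus j}). \tag{6}$$

Condition on the pilot sample, and let $G_{T,j}=g_{T\setminus j}(Z_j)-Pg_{T\setminus j}$. Its Hoeffding component $(G_{T,j})_I$ vanishes unless $j\in I$ and $I\setminus j\subset T$. The corresponding component of $F(\mathcal B_pg)$ is therefore

$$m^{-1/2}\sum_{j\in I}E_T\big[1_{I\setminus j\subset T}\,(G_{T,j})_I\big].$$

The weights in this sum have total mass $|I|p^{|I|-1}\le V(p)$. By the Cauchy–Schwarz inequality, its second moment is at most $V(p)m^{-1}\sum_jE(G_{T,j})_I^2$. Summing over $I$ proves (6).

**Step 3: replacing $b$ by $b^\circ$.** Put $a_j=P\nabla_jf$. Then

$$\sqrt m\{\hat\tau-\tau(\hat f)\}=F(f)-m^{-1/2}\sum_ja_j. \tag{7}$$

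Let $W_S=(f_S,\nabla_1f_S,\dots,\nabla_mf_S)$, and let $R_S$ be the array whose $j$th row is $m^{-1/2}1_{j\in S}W_{S\setminus j}(Z_j)$. By (2), for all $S$ and $z$,

$$|W_S(z)|^2+\sum_i|\nabla_iW_S(z)|^2+\sum_{i,k}|\nabla_i\nabla_kW_S(z)|^2\le C. \tag{8}$$

It follows that $|R_S|\le C$ and $\sum_i|\nabla_iR|^2\le C$. Moreover, (4) expresses $s$ as $\Lambda(R)$, where $\Lambda$ is a fixed quadratic form of operator norm at most one.

Let $\Delta=\max_{s,s'\le N_{2J}}|e(c_sc_{s'})-P(c_sc_{s'})|$. The two minimizing properties give

$$\|B_{ij}-B^\circ_{ij}\|^2\le\|B_{ij}\|^2-\|B^\circ_{ij}\|^2\le2\Delta .$$

Hence $\max_SE\|b_S-b^\circ_S\|^2\le C_J/\sqrt n\to0$. The expression (7), the array $R$ and $\tau(\hat f)$ are linear in $b$. By (2) and (6), replacing $b$ by $b^\circ$ changes each of them by $o(1)$ in mean square, uniformly in $P$. We may therefore assume that $f=\mathcal B_pb^\circ$ when proving (b) and (c).

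**Step 4: directional differences are small.** For $h\in\mathbb R^m$, put $\partial_h=\sum_ih_i\nabla_i$. We show that, for all data and all $S$,

$$P|\partial_hW_S|^2\le C\eta\qquad\text{whenever }\max_i|h_i|\le m^{-1/2}. \tag{9}$$

By separating positive and negative parts, we may assume $h\ge0$. For $t\in[0,1]$, let $D_t$ contain each $i$ independently with probability $th_i$. Put

$$\Psi(t)=E_{D_t}W_{S\setminus D_t}=\prod_i(1-th_i\nabla_i)W_S .$$

Apply (2) to the family $b^\circ_S-E_{D_t}b^\circ_{S\setminus D_t}$. Lemma 2.1 gives $\|\Psi(t)-\Psi(0)\|\le C\eta$. Also $\Psi'(0)=-\partial_hW_S$, and

$$\Psi''(t)=E_{D_t}\sum_{i\ne k}\frac{h_ih_k}{(1-th_i)(1-th_k)}\nabla_i\nabla_kW_{S\setminus D_t}.$$

This has norm at most $C$, by (8) and the Cauchy–Schwarz inequality. Taylor's formula yields $\|\Psi'(0)\|\le C\eta/t+Ct$. Taking $t=\sqrt\eta$ proves (9).

In particular, the choice $h_j=m^{-1/2}\operatorname{sign}(a_j)$ gives

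$$\sum_j|a_j|\le C\sqrt{\eta m}. \tag{10}$$

Thus (7) equals $F(f)+o(1)$.

**Step 5: a Stein identity.** From now on let

$$h_i=m^{-1/2}\{f_{-i}(Z_i)-Pf_{-i}\},\qquad d_{ij}=H_{ij}-P\nabla_jf_{-i},\qquad F=F(f)=\sum_ih_i .$$

Define $h^j$ by $h^j_j=0$ and $h^j_i=h_i-m^{-1/2}d_{ij}$ for $i\ne j$. This is the vector $h$ recomputed without $Z_j$. Its entries are bounded by $m^{-1/2}$, and (8) gives $\sum_j|h-h^j|^2\le C$.

The $j$th row of $\partial_hR$ is

$$m^{-1/2}\big\{\partial_{h^j}W_{-j}+\partial_{h-h^j}W_{-j}+h_jW_{-j}\big\}(Z_j).$$

The first function in braces does not depend on $Z_j$, so (9) applies to it. The other two are controlled by (8). Hence $E|\partial_hR|^2\le C(\eta+1/m)$. Since $\Lambda$ is quadratic,

$$E|\partial_hs|\le CE|\partial_hR|+Cm^{-1/2}\sum_iE|\nabla_iR|^2=o(1). \tag{11}$$

Let $U=(F,s)$, and let $U_{-j}=(\sum_ih^j_i,\Lambda(R_{-j}))$ be its version without $Z_j$. We have $\nabla_iF=h_i+F(\nabla_if)$. Write $\nabla_if=\mathcal B_{\sqrt p}(\nabla_i\mathcal B_{\sqrt p}b^\circ)$ and apply (6) and (2) at rate $\sqrt p$. This gives $\sum_iEF(\nabla_if)^2\le C$, and therefore

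$$\sum_iE|U-U_{-i}|^2\le C. \tag{12}$$

Let $\varphi(x,y)$ be bounded, with bounded first and second derivatives. Each $h_i$ has mean zero given the other observations. By Taylor's formula, (11) and (12),

$$E[F\varphi(U)]=\sum_iE\big[h_i\{\varphi(U)-\varphi(U_{-i})\}\big]=E[\varphi_x(U)\,\partial_hF]+o(1).$$

Substituting $h_i=h_i^j+m^{-1/2}d_{ij}$ gives

$$\partial_hF=\Gamma+m^{-1/2}\sum_j\zeta_j,\qquad \Gamma=\sum_ih_i^2+\frac1m\sum_{i,j}d_{ij}d_{ji},\qquad \zeta_j=\sum_ih^j_id_{ji}.$$

The variable $\zeta_j$ is the centered value of $\partial_{h^j}f_{-j}$ at $Z_j$. It has mean zero given the other observations, and $E\zeta_j^2\le C\eta$ by (9). Using (12) again,

$$m^{-1/2}\sum_jE[\zeta_j\varphi_x(U)]=m^{-1/2}\sum_jE\big[\zeta_j\{\varphi_x(U)-\varphi_x(U_{-j})\}\big]=O(\sqrt\eta).$$

It remains to compare $\Gamma$ with $s$. By (6), (7) and (10), their first terms differ by $o(1)$ in $L^1$. For the second terms, write

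$$d_{jk}=H_{jk}-a_k+P\nabla_j\nabla_kf.$$

By (8), the first two arrays on the right have Frobenius norm $O(\sqrt m)$, and the third has norm $O(1)$. Consequently

$$\frac1m\sum_{j,k}(d_{jk}d_{kj}-H_{jk}H_{kj})=-\frac2m\sum_ka_k\sum_jH_{kj}+\frac1m\Big(\sum_ka_k\Big)^2+O(m^{-1/2}).$$

This is $o(1)$, by (10) and the bound $|\sum_jH_{kj}|\le C\sqrt m$. We have proved that, uniformly in $P$,

$$E[F\varphi(F,s)]=E[s\,\varphi_x(F,s)]+o(1). \tag{13}$$

**Step 6: conclusion.** Take any sequence of distributions. Since $s$ and $EF^2$ are bounded, we may pass to a subsequence along which $(F,s)$ converges in law to $(F_*,s_*)$ and $\bar\tau\to\tau_*$. Uniform integrability carries (13) to the limit.

Choose $\varphi(x,y)=\exp(itx)\psi(y)$ with $\psi$ smooth and compactly supported. The conditional characteristic function $\chi$ of $F_*$ given $s_*$ then satisfies $\chi'(t)=-ts_*\chi(t)$. Hence $\chi(t)=\exp(-s_*t^2/2)$, which also forces $s_*\ge0$. This proves (b).

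A classifier satisfies $\operatorname{Var}_P(c)\le Pc(1-Pc)$. By (6), concavity and (10),

$$EF^2\le V(p)\,\bar\tau(1-\bar\tau)+o(1).$$

Since $V$ is continuous, Fatou's lemma gives

$$\lim E\hat\sigma^2=Es_*=EF_*^2\le V(\alpha)\tau_*(1-\tau_*).$$

This proves (c).

For (d), return to $f=\mathcal B_pb$. Since $b^2\le b$, identity (2) gives

$$f_{-j}(Z_j)^2+\sum_kH_{jk}^2\le\max(1,\kappa)\,f_{-j}(Z_j).$$

As $\sum_{j,k}H_{jk}H_{kj}\le\sum_{j,k}H_{jk}^2$, we obtain $\hat\sigma^2\le\hat\tau(1-\hat\tau)+(\kappa-1)_+$. The last term tends to zero when $\alpha\le1/2$, so (d) follows from (b). ∎

*Proof of Theorem 3.3.* We derive a general lower bound for $\hat\sigma$ and apply it to two examples.

**A model with many cells.** Fix $\lambda>0$ and let $M=\lceil n/\lambda\rceil$. An observation has covariate $(j,u)$ and label $y$, where $j$ is uniform on $[M]$ and $(u,y)$ ranges over a fixed finite set. The law of $(u,y)$ in cell $j$ is called the *type* of the cell.

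Let $\Pi_0$ and $\Pi_1$ be finitely supported distributions on types. Draw $\vartheta$ uniformly from a compact interval $\Theta\subset(0,1)$, and then draw the $M$ types independently from $(1-\vartheta)\Pi_0+\vartheta\Pi_1$. This defines a prior on $P$. Probabilities and expectations below include this prior, and the data include any randomization used by the procedure.

Let $L_0,L_1$ be the marginal likelihoods of the observations in a cell under $\Pi_0,\Pi_1$, given their number. Put $L_\vartheta=(1-\vartheta)L_0+\vartheta L_1$. Let $I(\vartheta)$ be the Fisher information of a cell with a Poisson$(\lambda)$ number of observations. It is continuous and positive in both examples.

Given the data and $\vartheta$, the types remain independent. The conditional mean of the accuracy $1-\tau(\hat f)$ is

$$w(\vartheta)=\frac1M\sum_j\big[\rho_j(\vartheta)a_{j1}+\{1-\rho_j(\vartheta)\}a_{j0}\big].$$

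Here $\rho_j=\vartheta L_1/L_\vartheta$ is computed in cell $j$. The numbers $a_{j0},a_{j1}\in[0,1]$ are the posterior mean accuracies of $\hat f$ in that cell under $\Pi_0,\Pi_1$, and do not depend on $\vartheta$. We claim that every uniformly valid procedure satisfies

$$E\hat\sigma^2\ge E\,\frac{\lambda\,w'(\vartheta)^2}{I(\vartheta)}-o(1). \tag{14}$$

The log-likelihood for $\vartheta$ is concave. Its first three derivatives per cell are uniformly bounded on $\Theta$, and the empirical law of the cell counts converges to Poisson$(\lambda)$. Hence its maximizer satisfies $\hat\vartheta-\vartheta=O_p(M^{-1/2})$. The log-likelihood ratio of $\hat\vartheta+x/\sqrt M$ to $\hat\vartheta$ equals $-I(\hat\vartheta)x^2/2+o_p(1)$, locally uniformly in $x$. Concavity controls the tails. The posterior of $\sqrt M(\vartheta-\hat\vartheta)$ is therefore within $o_p(1)$ of $N(0,1/I(\hat\vartheta))$ in total variation.

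Given the data and $\vartheta$, the variable $\sqrt M\{1-\tau(\hat f)-w(\vartheta)\}$ is a sum of independent centered terms bounded by $M^{-1/2}$. Its variance is uniformly Lipschitz in $\vartheta$. By Lindeberg's theorem, it is asymptotically normal, with a variance that may be evaluated at $\hat\vartheta$. It is thus asymptotically independent of $\sqrt M(\vartheta-\hat\vartheta)$ under the posterior.

The derivatives $w'$ and $w''$ are uniformly bounded. It follows that the posterior of $\sqrt n\{1-\tau(\hat f)-w(\hat\vartheta)\}$ is within $o_p(1)$, in the bounded Lipschitz metric, of a centered normal law with variance at least

$$\varsigma^2=\lambda w'(\hat\vartheta)^2/I(\hat\vartheta).$$

Also $\varsigma\le K$ for a constant $K$.

Suppose that $\Pr(\varsigma\ge\hat\sigma+c)\ge c$ along a subsequence, for some $c>0$. Among intervals of a given length, a normal law gives most mass to the centered one. Averaging the validity requirement over the prior, with $\delta=zc/2$, therefore gives

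$$\Phi(-z)\ge c\,\Phi\big(-z\{1-c/(2K)\}\big)\qquad\text{for every }z>0 .$$

This fails for large $z$. Thus $(\varsigma-\hat\sigma)_+\to0$ in probability, which proves (14).

**Part (a).** Choose $k$ with $k\alpha^{k-1}=V(\alpha)$, and put $r=k-1$. Let $u$ and $y$ range over the field with $q$ elements, where $q>k$ is prime. The variable $u$ is always uniform.

- Under $\Pi_0$, the label is uniform and independent of $u$.
- Under $\Pi_1$, the cell receives a uniformly chosen polynomial $g$ of degree less than $r$, and $y=g(u)$. When $r=0$, take $g=0$.

Let $\Theta=[\theta,\theta']$, where $\theta'=\theta+\theta^2\le1/2$. In each cell, the algorithm interpolates the first $r$ observations having distinct values of $u$. It predicts zero if there are not enough of them.

The parameters $\theta,\lambda,q$ will be fixed constants. In the rest of this part, $o(1)$ refers to letting $n\to\infty$, then $q\to\infty$, then $\lambda\to0$, with $\theta$ fixed.

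The algorithm is correct throughout every polynomial cell in which it sees $r$ distinct values of $u$. A matching procedure therefore has

$$\bar w:=Ew(\vartheta)\ge(1-o(1))\,\theta\,\frac{(\alpha\lambda)^r}{r!}. \tag{15}$$

Call a cell *uninformative* if it contains at most $r$ observations and their values of $u$ are distinct. In such a cell the labels are independent and uniform under both $\Pi_0$ and $\Pi_1$, so $L_0=L_1$. The probability that a Poisson cell is informative is

$$\beta=(1+o(1))\lambda^k/k!.$$

This event depends only on the covariates, whose law does not involve $\vartheta$. A cell carries no more information than the Bernoulli$(\vartheta)$ indicator of whether its type was drawn from $\Pi_1$. Hence

$$I(\vartheta)\le\frac{\beta}{\vartheta(1-\vartheta)} .$$

We have $a_{j0}=1/q$ and $\rho_j'=\rho_j(1-\rho_j)/\{\vartheta(1-\vartheta)\}$. Thus $|\rho_j-\vartheta\rho_j'|$ is always at most one, and it vanishes in uninformative cells. By (15), $\beta+1/q=o(\bar w)$. Therefore $E[\vartheta w'(\vartheta)]\ge(1-o(1))\bar w$.

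Now (14) and Jensen's inequality give

$$E\hat\sigma^2\ge(1-o(1))\frac{\lambda(1-\theta')}{\beta\theta'}\,\bar w^2\ge(1-o(1))\,\frac{1-\theta'}{1+\theta}\,k\alpha^{k-1}\,\bar w .$$

On the other hand, averaging (5) over the prior gives $E\hat\sigma^2\le(v+o(1))\bar w$. If $v<V(\alpha)$, these inequalities are incompatible once we fix $\theta$ small, then $\lambda$ small, and then $q$ large. These choices do not depend on the procedure.

**Part (b).** Omit $u$ and let $y=\pm1$. Under $\Pi_0$ the label has mean zero. Under $\Pi_1$ its mean in the cell is $\varepsilon$ or $-\varepsilon$ with equal probabilities. Let $\Theta=[1/2,1/2+\varepsilon]$, with $\varepsilon\le1/4$. The algorithm predicts the sign of the sum of the labels in each cell, with any fixed rule for ties. This is the least squares classifier on the cell indicators.

For a cell with $N$ labels,

$$L_1/L_0=1+\varepsilon^2\sum_{i<i'}y_iy_{i'}+O(\varepsilon^42^N).$$

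Hence $I(\vartheta)=(1+o(1))\varepsilon^4\lambda^2/2$ as $\varepsilon\to0$, uniformly on $\Theta$.

Let $S_j$ be the sum of the labels in cell $j$. The posterior mean of a new label in that cell is $\vartheta\varepsilon^2S_j+O(\varepsilon^4C^N)$, and its derivative in $\vartheta$ is $\varepsilon^2S_j+O(\varepsilon^4C^N)$. Let $g_j\in[-1,1]$ be the mean label predicted by $\hat f$, and put $G=M^{-1}\sum_jS_jg_j$. Then $E|G|\le\lambda$. With error constants depending on $\lambda$,

$$Ew=\frac12+\frac{\varepsilon^2}4\{EG+O(\varepsilon)\},\qquad Ew'=\frac{\varepsilon^2}2\{EG+O(\varepsilon)\}.$$

Let $\mu_\lambda$ be the mean absolute value of a sum of Poisson$(\alpha\lambda)$ many fair signs. The first expansion also applies to the algorithm, using its own $\ell$ observations. Its mean accuracy therefore converges to $1/2+\varepsilon^2\{\mu_\lambda+O(\varepsilon)\}/4$. Matching forces $\liminf_nEG\ge\mu_\lambda-O(\varepsilon)$.

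Condition (5) gives $E\hat\sigma^2\le v/4+o(1)$. Apply (14), let $n\to\infty$, and then let $\varepsilon\to0$. We obtain $v\ge2\mu_\lambda^2/\lambda$. By the central limit theorem and uniform integrability, the right side tends to $4\alpha/\pi$ as $\lambda\to\infty$. ∎

## References

- Austern M, Zhou W. Asymptotics of Cross-Validation. 2020. arXiv:2001.11111.
- Bayle P, Bayle A, Janson L, Mackey L. Cross-Validation Confidence Intervals for Test Error. *Advances in Neural Information Processing Systems*. 2020; 33:16339–16350.
- Blum A, Kalai A, Langford J. Beating the Hold-Out: Bounds for K-fold and Progressive Cross-Validation. *Conference on Computational Learning Theory*. 1999:203–208.
- Breiman L. Out-of-Bag Estimation. Technical report, University of California, Berkeley; 1996.
- Chatterjee S. A New Method of Normal Approximation. *The Annals of Probability*. 2008; 36(4):1584–1610.
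- Efron B, Stein C. The Jackknife Estimate of Variance. *The Annals of Statistics*. 1981; 9(3):586–596.
- Fithian W, Sun D, Taylor J. Optimal Inference After Model Selection. 2014. arXiv:1410.2597.
- Gastpar M, Nachum I, Shafer J, Weinberger T. Fantastic Generalization Measures Are Nowhere to Be Found. *International Conference on Learning Representations*. 2024.
- Goldberg Y, Kosorok MR. Comment on "Adaptive Confidence Intervals for the Test Error in Classification". *Journal of the American Statistical Association*. 2011; 106(495):920–924.
- How Wrong Can the Standard Error of Cross-Validation Be? Sharp Bounds for Fitting, Choosing, and Testing on the Same Labels. Preprint, arXiv:2612.42377.
- Kivaranovic D, Leeb H. A (Tight) Upper Bound for the Length of Confidence Intervals with Conditional Coverage. 2020. arXiv:2007.12448.
- Laber EB, Murphy SA. Adaptive Confidence Intervals for the Test Error in Classification. *Journal of the American Statistical Association*. 2011; 106(495):904–913.
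- Nachum I, Urbanke R, Weinberger T. Minimax Limits of k-Fold Cross-Validation via Majority. 2026. arXiv:2605.25859.
- Nourdin I, Nualart D. Central Limit Theorems for Multiple Skorokhod Integrals. *Journal of Theoretical Probability*. 2010; 23:39–64.
- Shamir A. How to Share a Secret. *Communications of the ACM*. 1979; 22(11):612–613.
- Shi C, Lu W, Song R. Breaking the Curse of Nonregularity with Subagging: Inference of the Mean Outcome under Optimal Treatment Regimes. *Journal of Machine Learning Research*. 2020; 21.
- Soloff JA, Barber RF, Willett R. Bagging Provides Assumption-Free Stability. *Journal of Machine Learning Research*. 2024; 25.
- Tao T. Szemerédi's Regularity Lemma Revisited. *Contributions to Discrete Mathematics*. 2006; 1(1):8–28.
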